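\documentclass[10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{xspace}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ALG}{\ensuremath{\mathrm{ALG}}\xspace}
\newcommand{\OPT}{\ensuremath{\mathrm{OPT}}\xspace}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Short Analysis of Stable-Matching Scheduling\\
in Two-Tiered Reconfigurable Datacenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-tiered reconfigurable datacenter, an online scheduler has to pick a
route for every packet and a matching of transmitters to receivers for every
time step. Kulkarni, Schmid and Schmidt proved by dual fitting that, with
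speedup $2+\eps$, their stable-matching algorithm is $2(2/\eps+1)$-competitive
for the weighted fractional latency of unit-size packets. We give a simpler
proof of this theorem, for the same algorithm and with the same constant. As in
the original, edges may have different integer delays, fixed links may be
present, and the offline optimum may split packets freely but pays the full path
delay for every fraction. The proof needs no linear program. It consists of one
potential function and two short checks, one for an arrival and one for a
transmission step.
\end{abstract}

\section{Introduction}

Optical technology lets a datacenter rewire itself while it serves traffic. In
architectures such as ProjecToR~\cite{projector}, every rack carries several
lasers and photodetectors, and a laser can be redirected to another rack within
microseconds. Each of these devices takes part in only one connection at a time,
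so the active connections always form a matching.

A scheduler for such a network faces two decisions. It must choose which
laser--photodetector pair, or which fixed link, carries a packet, and it must
choose which waiting packets go next. Both decisions are made without knowledge
of future traffic. A constant competitive ratio for latency is impossible even
when there is no choice of route~\cite{dm}, so one compares the scheduler with
an offline optimum that is slower~\cite{kp}.

Kulkarni, Schmid and Schmidt~\cite{kss} showed that it suffices to make both
decisions greedily: for every $\eps>0$, their algorithm is
$2(2/\eps+1)$-competitive with speedup $2+\eps$. Their proof sets up a
time-indexed linear program and its dual. It then assigns dual values to
packets, transmitters and receivers, distributes the latency among the packets
by a three-case charging scheme, and rescales the dual values to make them
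feasible. This takes five lemmas.

\subsection{Our Contribution}

We give a self-contained proof of the theorem of~\cite{kss} by a potential
function. The algorithm, the offline benchmark (described in
Section~\ref{sec:model}), the speedup and the ratio are all unchanged. The proof
has two lemmas, each concerning a single event. It never follows a packet
through time, asks which of two packets arrived first, or compares the queues at
two distant moments.

The proof also shows that the leading factor $2$ in the ratio and the $2$ in the
speedup come from one inequality, which expresses that an edge has two
endpoints. We apply it once to the optimum and once to the algorithm.

\subsection{Overview of the Algorithm and Techniques: Analysis via a Potential
Function}

The algorithm cuts packets into chunks that take one step to send, and in every
step it sends a stable matching of the waiting chunks. Of two chunks that share
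a transmitter or a receiver, the heavier may delay the lighter by one step. We
therefore set aside the smaller of the two weights for every such pair, and the
weight of every chunk for its own transmission. The dispatcher of~\cite{kss}
chooses the route that minimizes the growth of this reserve plus the cost of the
delay outside the reconfigurable layer.

Our potential is the reserve minus the analogous sum over \emph{mixed} pairs, in
which one member waits in the online schedule and the other in the offline
schedule. When a packet arrives, the new mixed pairs offset the growth of the
reserve up to path delays, because the dispatcher could have copied a route of
the optimum. In a transmission step, the reserve pays for the latency of the
algorithm, and the mixed sum falls only slowly because both schedules have
limited capacity.

Potentials of the form ``own future cost minus interaction with the adversary''
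are known from scheduling on unrelated machines~\cite{cgkm,imp,cip}. What we add
is a choice of the two terms that works for matchings and gives the exact
constant of~\cite{kss}.

\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:algo} recall the model and the algorithm
of~\cite{kss}. Section~\ref{sec:analysis} contains the proof.
Section~\ref{sec:related} discusses earlier work and the origin of the
ingredients, and Section~\ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

The network consists of sources, transmitters, receivers and destinations. Every
transmitter belongs to one source and every receiver to one destination. We call
transmitters and receivers \emph{ports}. An \emph{edge} is a reconfigurable
connection $e=(t,r)$ from a transmitter to a receiver, with an integer delay
$d(e)\ge1$. We write $h(e)\ge0$ for the delay from the source to $t$ plus the
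delay from $r$ to the destination, and $\hat d(e)=h(e)+d(e)$ for the delay of
the whole path. A source may also be joined to a destination by a \emph{fixed
link} $e$, which uses no port and has no capacity limit. We denote its delay by
$h(e)=\hat d(e)\ge0$.

The input is a finite sequence of unit-size packets. Packet $p$ has a source, a
destination, a weight $w_p>0$ and an integer arrival time $a_p$. Its
\emph{routes} are the edges, and the fixed link if there is one, that lead from
its source to its destination. Every packet has at least one route. The packets
with $a_p=\tau$ are revealed one by one just before step $\tau$.

A fraction $x>0$ of packet $p$ that is placed on an edge $e$ is called a
\emph{piece}. Such a piece $c$ has weight $w_c=x\,w_p$ and \emph{length}
$b_c=x\,d(e)$, which is the time for which it occupies the ports of $e$. Two
pieces \emph{conflict} if they use a common port. For a set $X$ of pieces,
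$w(X)$ is its total weight, and its \emph{load} is the largest total length that
it places on any one port.

\emph{The online algorithm} \ALG gives each packet $p$ a single route $e$. If
$e$ is a fixed link, the packet costs $w_p\hat d(e)$. If $e$ is an edge, the
packet is cut into $d(e)$ equal pieces, called \emph{chunks}, each of length $1$
and weight $w_p/d(e)$. In every step, \ALG sends a set of chunks of load at most
$1$, that is, a matching. A chunk $c$ of $p$ that is sent in step $\tau\ge a_p$
costs its weighted latency
\begin{equation}\label{eq:algcost}
  w_c\,\bigl(\tau-a_p+1+h(e)\bigr).
\end{equation}

\emph{The offline optimum} \OPT is slower by the factor $s=2+\eps$: the pieces
that it sends in one step have load at most $1/s$. It may divide a packet
arbitrarily among routes and steps. A fraction $x$ of $p$ on a fixed link $e$
costs $x\,w_p\hat d(e)$, and a piece $c$ of $p$ that is sent over an edge $e$ in
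step $\tau\ge a_p$ costs
\begin{equation}\label{eq:optcost}
  w_c\,\bigl(\tau-a_p+\hat d(e)\bigr).
\end{equation}

We also write \ALG and \OPT for the two total costs. These are the quantities
compared in~\cite[Sec.~IV]{kss}. The cost~\eqref{eq:algcost} is the one
accounted for in Lemma~2 there, and \OPT is the value of the program
$\mathcal P$ in Figure~3 there.\footnote{The costs \eqref{eq:algcost} and
\eqref{eq:optcost} agree when $d(e)=1$. In general, an optimum that splits
packets cannot be charged by~\eqref{eq:algcost}. Given one packet of weight $1$
and $\lceil sd\rceil$ disjoint edges with delay $d$ and $h=0$, it would pay $1$,
whereas any single route costs at least $(d+1)/2$.}

\section{Online Scheduling Algorithm}
\label{sec:algo}

We now describe the algorithm of~\cite{kss}. Throughout, $A$ is the current set
of \emph{pending} chunks, those that have been placed on an edge but not yet
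sent.

\subsection{Stable Matching and Blocking}

A chunk $c'$ \emph{blocks} another chunk $c$ if they conflict and
$w_{c'}\ge w_c$. A matching $M\subseteq A$ is \emph{stable} if every chunk of
$A\setminus M$ is blocked by a chunk of $M$.

\subsection{Dispatcher}

When packet $p$ arrives, the dispatcher computes the \emph{impact} $\Delta_p(e)$
of each of its routes. For an edge $e$, let
\begin{align}
  K_p(e)&=\sum_{\substack{c\in A\\ c\text{ uses a port of }e}}
          \min\{w_p,\;d(e)\,w_c\},\notag\\
  \Delta_p(e)&=w_p\Bigl(h(e)+\frac{d(e)+1}{2}\Bigr)+K_p(e).
  \label{eq:impact}
\end{align}
(In~\cite{kss}, the sum $K_p(e)$ is written as $w_p|H_p(e)|+d(e)\,w(L_p(e))$,
according to which term attains the minimum.) For a fixed link $e$, let
$K_p(e)=0$ and $\Delta_p(e)=w_ph(e)$. The packet is assigned to a route $e_p$ of
least impact. Edge delays are at least $1$, so every route $e$ of $p$ satisfies
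\begin{equation}\label{eq:greedy}
  \Delta_p(e_p)\le\Delta_p(e)\le w_p\hat d(e)+K_p(e).
\end{equation}

\subsection{Scheduler}

In every step, the scheduler scans $A$ from the heaviest chunk to the lightest,
and selects each chunk that conflicts with none selected before. The selected
chunks form a stable matching, which is sent. Ties, both here and in the
dispatcher, may be broken as in~\cite{kss} or in any other way.

\section{Competitive Analysis}
\label{sec:analysis}

We run \ALG and \OPT side by side. Let $O$ be the current set of pieces of \OPT
whose packets have arrived and which \OPT has not yet sent. An \emph{event} is
the arrival of a packet or a transmission step. By \eqref{eq:algcost} and
\eqref{eq:optcost}, the two costs can be paid event by event as follows.
\begin{itemize}
\item When $p$ arrives, \ALG pays $w_ph(e_p)$ and \OPT pays
  $\sum_e x_e\,w_p\hat d(e)$. Here $x_e$ is the fraction of $p$ that \OPT
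  eventually sends along route $e$, so $\sum_e x_e=1$.
\item In a step, \ALG pays the weight of $A$ before the step, and \OPT pays the
  weight of $O$ after the step.
\end{itemize}
We write $\delta\ALG$ and $\delta\OPT$ for the payments at one event.

\subsection{Potential Function}

For two pieces $c$ and $c'$, let
\[
  \mu(c,c')=\min\{w_c\,b_{c'},\;w_{c'}\,b_c\}
\]
if they conflict, and $\mu(c,c')=0$ otherwise. For two conflicting chunks, this
is the smaller of their weights. For sets of pieces, let
$\ip XY=\sum_{c\in X}\sum_{c'\in Y}\mu(c,c')$, which is symmetric in $X$ and
$Y$. Since $\mu(c,c')\le w_c\,b_{c'}$ and each $c\in X$ uses two ports,
\begin{equation}\label{eq:ports}
  \ip XY\le 2u\cdot w(X)\quad\text{if $Y$ has load at most $u$.}
\end{equation}
We define the \emph{reserve} $F(A)$ and the \emph{potential} $\Phi$ by
\begin{align*}
  F(A)&=w(A)+\sum_{\{c,c'\}\subseteq A}\mu(c,c'),\\
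  \Phi&=F(A)-\ip AO,
\end{align*}
where the sum is over unordered pairs of distinct chunks. The potential may be
negative, but it is zero whenever $A$ is empty. We write $\delta\Phi$ for its
change at one event.

\subsection{Arrivals}

\begin{lemma}\label{lem:arrival}
At every arrival, $\delta\ALG+\delta\Phi\le\delta\OPT$.
\end{lemma}

\begin{proof}
Let $p$ be the arriving packet. If $e_p$ is an edge of delay $d$, then $F(A)$
gains $w_p$ from the new chunks themselves, $\binom d2\,w_p/d=w_p(d-1)/2$ from
pairs of new chunks, and $K_p(e_p)$ from pairs of a new and an old chunk.
By~\eqref{eq:impact}, the payment $w_ph(e_p)$ and the growth of $F(A)$ add up to
$\Delta_p(e_p)$. This also holds if $e_p$ is a fixed link, because then $A$ does
not change.

Next consider a piece of \OPT that places a fraction $x$ of $p$ on an edge $e$.
With each old chunk $c$ that uses a port of $e$, it forms a pair of value
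$x\min\{w_p,d(e)w_c\}$, for a total of $xK_p(e)$. Hence $\ip AO$ grows by at
least $\sum_e x_eK_p(e)$. Averaging~\eqref{eq:greedy} with the weights $x_e$, we
obtain
\begin{align*}
  \delta\ALG+\delta\Phi
  &\le\Delta_p(e_p)-\sum_e x_eK_p(e)\\
  &\le\sum_e x_e\,w_p\hat d(e)=\delta\OPT.\qedhere
\end{align*}
\end{proof}

\subsection{Transmission Steps}

\begin{lemma}\label{lem:step}
In every step,
\[
  \delta\ALG+\delta\Phi\le 2\,\delta\OPT+\frac2s\,\delta\ALG.
\]
\end{lemma}

\begin{proof}
Let $A$ and $O$ be the sets before the step, and let $M\subseteq A$ and
$N\subseteq O$ be the sets that are sent. Thus $\delta\ALG=w(A)$ and
$\delta\OPT=w(O\setminus N)$.

For every $c\in A$, the reserve loses a term of value $w_c$. If $c\in M$, this
is its own weight. If $c\notin M$, it is $\mu(c,c')$ for a chunk $c'\in M$ that
blocks $c$. No pair is used twice, since $c$ is its only member outside $M$. So
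the reserve falls by at least $w(A)=\delta\ALG$.

The set $N$ has load at most $1/s$, and $M$ has load at most $1$.
By~\eqref{eq:ports}, the term $\ip AO$ therefore falls by
\[
  \ip AN+\ip{O\setminus N}{M}\le\frac2s\,w(A)+2\,w(O\setminus N).
\]
Together, the two bounds give the claim.
\end{proof}

The theorem of~\cite{kss} now follows by summation.

\begin{theorem}\label{thm:main}
For every $\eps>0$ and every input in the model of Section~\ref{sec:model}, with
\OPT slower by the factor $s=2+\eps$,
\[
  \ALG\le 2\Bigl(\frac2\eps+1\Bigr)\cdot\OPT.
\]
\end{theorem}

\begin{proof}
The scheduler sends a chunk whenever one is pending. So after finitely many
events all packets have arrived, $A$ is empty, and \ALG has paid its whole,
finite cost. By then \OPT has paid at most its whole cost. Sum
Lemmas~\ref{lem:arrival} and~\ref{lem:step} over these events. All payments are
nonnegative, and $\Phi$ is zero at the start and at the end, so
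\[
  \ALG\le 2\,\OPT+\frac2s\,\ALG.
\]
Hence $\ALG\le\frac{2s}{s-2}\,\OPT=2(2/\eps+1)\,\OPT$.
\end{proof}

\begin{remark}
The number of ports of an edge was used only in~\eqref{eq:ports}. Suppose that
an edge may be any nonempty set of at most $k$ ports, all of which its pieces
occupy, and that the rest of the model is unchanged. Then $k$ replaces $2$
in~\eqref{eq:ports} and in Lemma~\ref{lem:step}, and the same proof gives the
ratio $k(k/\eps+1)$ for $s=k+\eps$.
\end{remark}

\section{Related Work}
\label{sec:related}

Stable matchings~\cite{gs} were proposed for scheduling opportunistic links in
ProjecToR~\cite{projector}. The accompanying report of Devanur et
al.~\cite{report} analyzes that scheduler by dual fitting, and states the ratio
$2/\eps+1$ with speedup $2+\eps$ in its own model. The algorithm and the theorem
treated here, with different delays and fixed links, are due to Kulkarni, Schmid
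and Schmidt~\cite{kss}. Their proof, the only earlier one that we know of,
builds on the dual fitting of Anand, Garg and Kumar~\cite{agk}.

We use the same elementary facts about the algorithm as~\cite{kss}. Paying for a
wait through the blocking chunk underlies their Lemma~2. The minimum in $K_p(e)$
appears in the proof of their Lemma~4, and the two cases of that proof
correspond to our two uses of~\eqref{eq:ports}. The saving is that the potential
keeps track of every pair, so that the linear programs, the assignment of
charges to packets and the feasibility argument are no longer needed.

The shape of our potential comes from Chadha, Garg, Kumar and
Muralidhara~\cite{cgkm}, who obtained an $O(1/\eps^2)$-competitive algorithm
with speed $1+\eps$ on unrelated machines. Im, Moseley and Pruhs~\cite{imp}
survey the method. Chen, Im and Petety~\cite{cip} extend it to problems in which
the optimal cost of finishing the remaining jobs is supermodular, and use it to
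recover the $O(1/\eps)$ bound of~\cite{agk}. Their analysis is the closest to
ours in technique. For stable matchings, the true remaining cost is awkward to
work with, since a new packet can speed up an old one~\cite[Fig.~2]{kss}. We use
the pairwise sum $F(A)$ in its place.

Such pairwise sums are also classical. The value $\mu(c,c')$ is the delay cost
of the better of the two orders of two jobs, as in Smith's rule~\cite{smith},
and Cole et al.~\cite{cole} use the associated bilinear form to study scheduling
games. Dai and Prabhakar~\cite{dp} use an unweighted count of pairs at a common
port as a Lyapunov function, to show that maximal matchings with speedup $2$
give a switch full throughput.

When every job comes with a prescribed edge, Dinitz and Moseley~\cite{dm} give
an $O(1/\eps^2)$-competitive algorithm for weighted flow time with speed
$2+\eps$. J\"ager, Lindermayr and Zondervan recently treated this setting with
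unknown job sizes. They obtain the ratio $O(1/\eps)$ with speed
$4+\eps$~\cite{jlz1}, and the ratio $O(1/\eps^2)$ with speed $2+\eps$ by a
direct argument about prices~\cite{jlz2}. These results concern other algorithms
and do not yield Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}

The guarantee of~\cite{kss} follows from a single potential function. Greedy
dispatching controls it at arrivals, and stability and port capacity control it
at transmissions. The proof discards some terms, such as the mixed pairs formed
by newly dispatched chunks. We do not know whether they can be used to lower the
ratio $2(2/\eps+1)$ for this algorithm.

\end{document}
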